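# Worst-Case Error Amplification in the Stabilized Linear Ensemble Kalman Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armbruster, Herty and Visconti stabilize the continuous-time Ensemble Kalman Inversion (EKI) by adding a positive definite matrix $S$ to the ensemble covariance, together with a relaxation term of strength $\beta$. We ask whether, for linear models, this stability can be made uniform in the size of the problem. We measure errors in the norm induced by $S^{-1}$ and consider ensembles of $J$ members with initial covariance at most $\kappa S$. For $\beta=0$ and every fixed $\kappa>0$, the worst-case amplification of the error of the mean has exact order $\sqrt J$. For $\beta\ne0$ we take the Hessian of the misfit to be the identity or, more generally, weight the relaxation by the Hessian. The worst-case amplification is then bounded in $J$ for $0<\beta<1$. For $\beta<0$, the sign proposed for acceleration, it is exponential in $J$ if $\kappa>\beta^2-2\beta$ and bounded if $\kappa<(\beta^2-2\beta)/15$. The lower bounds use severely ill-conditioned problems and ensembles built from a covering map of an annulus.

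**Mathematics Subject Classification (2020)** 37N35, 65J20, 65N21, 47B35

**Keywords** Inverse problems, ensemble Kalman inversion, covariance inflation, transient growth, Toeplitz matrices

## 1 Introduction

This paper concerns the limits of additive covariance inflation in the Ensemble Kalman Inversion (EKI), the derivative-free method for inverse problems introduced in [8]. We work with a linear model $G\in\mathbb R^{K\times d}$. A control $u\in\mathbb R^d$ is sought from a noisy observation $y$ of $Gu$ by minimizing

$$\Phi(u)=\tfrac12\big|\Gamma^{1/2}(y-Gu)\big|^2,$$

where $\Gamma$ is the precision matrix of the noise. We write $H=G^T\Gamma G$ for the Hessian.

In continuous time, the EKI is a gradient flow preconditioned by the ensemble covariance $C(t)$ [13]. Since $C(t)$ collapses, the convergence is only algebraic. Armbruster, Herty and Visconti [1] therefore replace $C$ by $C+S$, with $S$ positive definite, and add a relaxation towards the mean with parameter $\beta$. Their stability analysis of the moments, carried out for $G=\Gamma=I$, shows that the minimizer becomes a hyperbolic equilibrium. They use $\beta<0$ to accelerate the collapse, and they state that no member ever exceeds its initial distance from the mean.

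Additive inflation is also studied in [2,4,13]. Recent alternatives are inertia with repulsion [7], randomization with a linear rate depending on dimension and conditioning [10], and inflation combined with dropout [5]. Without additive inflation the linear dynamics is well understood [3,12]. The closest result to ours is due to Bungert and Wacker [3]. They solve the moment equations in a fixed basis and show that the residual need not decrease in the Euclidean norm, but does decrease in an adapted one. With additive inflation there is in general no such basis, because three matrices $H$, $S$ and $C(0)$ interact.

The exponential rate provided by the inflation is the smallest eigenvalue of $SH$. It vanishes when $d>K$ and degenerates as the discretization of an ill-posed problem is refined. What one needs then is an estimate for the ensemble mean $m$ of the form

$$\|m(t)-u^*\|_S\le\mathcal A\,\|m(0)-u^*\|_S,\qquad \|u\|_S^2=u^TS^{-1}u,\tag{1}$$

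where $u^*$ is a minimizer and $\mathcal A$ does not depend on the problem. Such an estimate also gives a uniform $\mathcal O(t^{-1})$ decay of the excess misfit. Each ingredient of the method has this property separately, with $\mathcal A=1$: the flow $\dot m=-S\nabla\Phi(m)$ in the norm $\|\cdot\|_S$, and the classical EKI with invertible $C(0)$ in the norm $\|\cdot\|_{C(0)}$.

We show that their combination can lose it. Assume $C(0)\le\kappa S$, so that the preconditioner stays between $S$ and $(1+\kappa)S$ at all times. For ensembles of $J$ members, the best constant in (1) behaves as follows.

| Parameters | Worst-case amplification |
|---|---|
| $0<\beta<1$ | at most $\sqrt{1+\kappa/\beta}$ |
| $\beta=0$, any $\kappa>0$ | of exact order $\sqrt J$ |
| $\beta<0$, $\kappa>\beta^2-2\beta$ | exponential in $J$ |
| $\beta<0$, $\kappa<\max\{-\beta,(\beta^2-2\beta)/15\}$ | bounded in $J$ |

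The lower bounds are attained with $G=\Gamma=I$, hence by the very system analyzed in [1]. The upper bounds hold for every $G$ if the relaxation is weighted by $H$. This weighting changes nothing when $\beta=0$ or $H=I$.

We draw three further conclusions for the unmodified method of [1]. If $G$ may be any multiple of the identity, exponential amplification occurs for every $\beta<0$ and every $\kappa>0$. For $\beta=0$ and $d>K$, the amplification by $\sqrt J$ can persist in the limit $t\to\infty$. Finally, the monotonicity of the individual spread stated in [1] fails, and the best factor that can replace it has order $\sqrt J$. We are not aware of earlier estimates of the growth of $\mathcal A$ for the additively inflated flow.

The upper bounds follow from an energy identity. For the lower bounds we separate the time scales, which turns the flow into a recursion of Kaczmarz type. We then borrow the correspondence between stationary Kaczmarz sequences, triangular contractions and Herglotz measures from Kwapień and Mycielski [9] and Haller and Szwarc [6]. See [14] for the relaxed algorithm, and [11] for dimension-dependent losses in Kaczmarz methods caused by triangular truncation. The new ingredient is a symbol that has modulus close to one and yet reaches the value $-1$.

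The paper is structured as follows. Section 2 recalls the stabilized dynamics and its moment equations. Section 3 proves the upper bounds. Section 4 constructs the examples and derives their consequences. Section 5 discusses the results and what remains open.

## 2 Preliminaries on the Stabilized Ensemble Kalman Inversion

### 2.1 Formulation of the Method

Consider members $u^1,\dots,u^J\in\mathbb R^d$ with mean $m$, deviations $e^j=u^j-m$ and covariance $C=\frac1J\sum_je^j(e^j)^T$. Let $S$ be symmetric positive definite; in the notation of [1], $S=(1-\alpha)\Sigma$. We study

$$\dot u^j=-(C+S)\big(\nabla\Phi(u^j)-\beta We^j\big).\tag{2}$$

The choice $W=I$ is the method of [1]. We call $W=H$ the *weighted relaxation*. It needs no further model evaluations, since $He^j=G^T\Gamma(Gu^j-Gm)$. For $S=0$ it is the linear form of the inflation of [15], and $\beta=\frac12$ then gives the square-root filter.

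**Definition 2.1.** Let $\beta<1$, $\kappa>0$ and $J\ge2$. The *amplification* $\mathcal A_J(\beta,\kappa)$ is the smallest constant for which (1) holds along (2) with $W=H$. This is required for all $t\ge0$, all $d,K,G,\Gamma,y,S$, all minimizers $u^*$ of $\Phi$, and all ensembles of $J$ members with $C(0)\le\kappa S$.

### 2.2 The Moment Equations

Until Section 4.4 we take $W=H$. We set $\theta=1-\beta>0$ and

$$x=S^{-1/2}(m-u^*),\qquad B=S^{-1/2}CS^{-1/2},\qquad A=S^{1/2}HS^{1/2}.$$

We write $|z|_A^2=z\cdot Az$. Then $|x|=\|m-u^*\|_S$ and $\frac12|x|_A^2=\Phi(m)-\Phi(u^*)$. The moments solve

$$\dot x=-(I+B)Ax,\qquad \dot B=-\theta\big((I+B)AB+BA(I+B)\big).\tag{3}$$

We also put

$$D=B(0)(I+B(0))^{-1},\qquad k=\frac{\kappa}{1+\kappa},\qquad \ell=\log\det(I+B(0)).$$

Thus $0\le D\le kI$. Since $B(0)$ has rank at most $J-1$, we have $\ell\le(J-1)\log(1+\kappa)$.

**Proposition 2.2.** *The solution is global, $0\le B(t)\le\kappa I$, and*

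$$(I+B(t))^{-1}=I-e^{-\theta At}De^{-\theta At},\qquad \int_0^\infty\operatorname{tr}(AB)\,dt\le\frac{\ell}{2\theta}.\tag{4}$$

*Proof.* As usual for Riccati equations, we pass to the inverse $Q=(I+B)^{-1}$. It solves $\dot Q=\theta A(I-Q)+\theta(I-Q)A$, which gives the formula. Hence $Q\ge(1-k)I$, that is, $B\le\kappa I$. The mean and the deviations then solve linear equations with bounded coefficients. Finally, $\frac{d}{dt}\log\det(I+B)=-2\theta\operatorname{tr}(AB)$. ∎

The amplification controls the decay of the misfit.

**Proposition 2.3.** *For $T>0$ we have $\Phi(m(T))-\Phi(u^*)\le T^{-1}\sup_{t\le T}|x(t)|^2$.*

*Proof.* By (3), $|x|_A^2$ is nonincreasing, and

$$|x|_A^2=-x\cdot Q\dot x=-\tfrac12\tfrac{d}{dt}(x\cdot Qx)+\tfrac12x\cdot\dot Qx.$$

By (4), $\|\dot Q\|\le2/(et)$. Integrate over $[T/2,T]$ and use $0\le Q\le I$ and $\frac12+\frac{\log2}{e}<1$. ∎

## 3 Upper Bounds for the Amplification

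The estimates of this section hold for every solution of (3) with $A\ge0$ and $0\le B(0)\le\kappa I$. We normalize $|x(0)|=1$.

### 3.1 An Energy Identity

We introduce

$$p(t)=\int_0^te^{-\theta As}\dot x(s)\,ds,\qquad w=Dp,\qquad v=e^{-\theta At}w,\qquad \delta=x-v,$$

as well as

$$\omega=\theta v-x=-\beta v-\delta,\qquad \mathcal E=w\cdot p-|v|^2.$$

**Lemma 3.1.** *We have $\dot\delta=A\omega$, $\dot{\mathcal E}=2v\cdot A\omega$, and*

$$\beta\mathcal E(t)+|\delta(t)|^2+2\int_0^t|\omega|_A^2=1.\tag{5}$$

*Moreover,*

$$|w|^2-k|v|^2\le k\mathcal E,\qquad |v|^2\le|w|^2\le\kappa\mathcal E,\qquad |v|_A^2\le\mathcal E\operatorname{tr}(AB).\tag{6}$$

*Proof.* By (4), the equation $Q\dot x=-Ax$ reads

$$\dot x+Ax=e^{-\theta At}\dot w=\dot v+\theta Av.\tag{7}$$

Hence $\dot\delta=A\omega$. Since $D$ is symmetric, $\dot{\mathcal E}=2w\cdot\dot p-2v\cdot\dot v=2v\cdot\dot\delta$. The derivative of $\beta\mathcal E+|\delta|^2$ is therefore $2(\beta v+\delta)\cdot A\omega=-2|\omega|_A^2$, which proves (5).

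The first inequality in (6) follows from $D^2\le kD$. Together with $|v|\le|w|$ it gives the second. For the third, let $N=e^{-\theta At}D^{1/2}$ and $z=(I-N^TN)^{1/2}D^{1/2}p$. Then $|z|^2=\mathcal E$ and $v=N(I-N^TN)^{-1/2}z$, while (4) gives $B=N(I-N^TN)^{-1}N^T$. Thus $vv^T\le\mathcal EB$. ∎

The energy $\mathcal E$ enters (5) with the sign of $\beta$. This is the origin of the different regimes.

**Theorem 3.2.** *Let $\kappa>0$ and $J\ge2$.*

1. *If $0<\beta<1$, then $\mathcal A_J\le\sqrt{1+\kappa/\beta}$.*
2. *If $\beta=0$, then $\mathcal A_J\le1+\frac12\sqrt{(J-1)\,\kappa\log(1+\kappa)}$.*
3. *If $\beta=-b<0$, then $\mathcal A_J\le\big(\sqrt2+\sqrt{\kappa/b}\,\big)(1+\kappa)^{(J-1)b/(2\theta)}$.*

*Proof.* By (6),

$$|x|\le\sqrt{\kappa\mathcal E}+|\delta|.\tag{8}$$

For $\beta>0$ the claim follows from (5) and the Cauchy–Schwarz inequality.

In the other cases we use $\dot{\mathcal E}\le2\sqrt{\mathcal E\operatorname{tr}(AB)}\,|\omega|_A$. For $\beta=0$, (5) gives $|\delta|\le1$ and $\int|\omega|_A^2\le\frac12$. Hence $\sqrt{\mathcal E}\le\frac12\sqrt\ell$ by (4).

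For $\beta=-b$ we have $\dot{\mathcal E}\le b\mathcal E\operatorname{tr}(AB)+|\omega|_A^2/b$. We integrate and insert $2\int_0^t|\omega|_A^2\le1+b\mathcal E(t)$, obtaining

$$\mathcal E(t)\le\frac1b+2b\int_0^t\mathcal E\operatorname{tr}(AB).$$

Gronwall's inequality gives $b\mathcal E\le e^{b\ell/\theta}$. We conclude by (8) and $|\delta|^2\le1+b\mathcal E$. ∎

### 3.2 Strong Relaxation

The exponential factor disappears when the relaxation is strong compared with $\kappa$.

**Theorem 3.3.** *Let $\beta<0$ and $0<\kappa<\max\{-\beta,(\beta^2-2\beta)/15\}$. Then $\sup_J\mathcal A_J(\beta,\kappa)<\infty$.*

*Proof.* Put $b=-\beta$ and fix $T>0$. All time integrals run over $[0,T]$, and quantities outside integrals are evaluated at $T$ unless indicated otherwise. By (5) and (8) it suffices to bound $\mathcal E$.

Let $\bar v(t)=e^{-\theta At}w(T)$. Then $w\cdot p=\int\bar v\cdot\dot x$ and $|v|^2=\int\bar v\cdot(\dot v-\theta Av)$. This gives the first of the identities

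$$\mathcal E=\int\bar v\cdot A(\omega+\theta v),\qquad 2\theta\int|\bar v|_A^2=|w|^2-|v|^2,\tag{9}$$

and the second follows by direct integration.

*Case $\kappa<b$.* This condition is equivalent to $\theta k<b$. We multiply the first identity in (9) by $b$, insert $bv=\omega+\delta$, and integrate the term containing $\delta$ by parts:

$$b\mathcal E=2\theta\int\bar v\cdot A\omega-v\cdot\delta+w\cdot x(0).$$

By Cauchy–Schwarz, (5) and (9),

$$b\mathcal E\le\big(\theta|w|^2-b|v|^2\big)^{1/2}(1+b\mathcal E)^{1/2}+|w|.$$

By (6), $\theta|w|^2-b|v|^2\le\theta k\mathcal E$ and $|w|\le\sqrt{b\mathcal E}$. Hence $(1-\sqrt{\theta k/b})\sqrt{b\mathcal E}\le2$.

*Case $b\le\kappa<(\theta^2-1)/15$.* Here $\theta>14$, so $36+12\kappa<\theta^2$. Put $P=\theta A$, $\Delta(t)=w(t)-w(T)$ and

$$X^2=\int|v-\bar v|_P^2,\qquad Y^2=\int x\cdot Pe^{-Pt}x,\qquad Z^2=\int\Delta\cdot Pe^{-Pt}\Delta.$$

Lemma 3.1 and (9) give

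$$\mathcal E=2\int v\cdot P\Big(v-\frac x\theta\Big)=\int\bar v\cdot P\Big(2v-\frac x\theta\Big),\qquad 2\int|\bar v|_P^2\le k\mathcal E.$$

Expanding $X^2$ and using $v-\bar v=e^{-Pt}\Delta$, we obtain

$$(1-k)\mathcal E+2X^2\le\frac2\theta\int(v-\bar v)\cdot Px\le\frac2\theta YZ.\tag{10}$$

We first estimate $Z$. If a scalar function $f$ vanishes at $s_1>0$, then

$$\int_0^{s_1}e^{-s}f^2\le4\int_0^{s_1}e^{-2s}f^2+2\int_0^{s_1}s(1-e^{-2s})(f')^2.$$

To see this, integrate the derivative of $(e^{-s}-e^{-2s})f^2$, then use Young's inequality and $2e^{-s}(1-e^{-s})^2\le s(1-e^{-2s})$. Applying it in each eigendirection of $P$ yields

$$Z^2\le4X^2+2\int t\,\dot w\cdot(I-e^{-2Pt})\dot w.$$

At every time $t$ we have $|\dot w|^2\le\dot w\cdot\dot p$, and $\dot p=e^{-2Pt}\dot w-\theta^{-1}Pe^{-Pt}x$ by (7). Therefore

$$\dot w\cdot(I-e^{-2Pt})\dot w\le-\theta^{-1}\dot w\cdot Pe^{-Pt}x.$$

Cauchy–Schwarz on the range of $P$ and the inequality $s\le\sinh s$ then give

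$$t\,\dot w\cdot(I-e^{-2Pt})\dot w\le\frac1{2\theta^2}\,x\cdot Pe^{-Pt}x.$$

Thus $Z\le2X+Y/\theta$, and (10) implies

$$U^2:=(1-k)\mathcal E+X^2\le6Y^2/\theta^2.\tag{11}$$

It remains to estimate $Y$. We have $\dot\delta=-A\delta+bAv$. In an eigendirection of $P$ with eigenvalue $\lambda$, the components therefore satisfy

$$|\delta_\lambda(t)|\le|x_\lambda(0)|+\sqrt{\lambda t}\,\Big(\int\lambda v_\lambda^2\Big)^{1/2}.$$

Since $x=v+\delta$, Minkowski's inequality gives

$$Y\le1+2\Big(\int|v|_P^2\Big)^{1/2}\le1+2X+\sqrt{2\mathcal E}\le1+\sqrt{6+2\kappa}\;U.$$

With (11) we find $(\theta-\sqrt{36+12\kappa})\,U\le\sqrt6$, which bounds $\mathcal E$. ∎

## 4 Construction of Amplifying Ensembles

In this section, constants in $\lesssim$, $\gtrsim$ and $\mathcal O(\cdot)$ depend only on $\beta$, $\kappa$ and parameters chosen in terms of them. They never depend on the dimension or on the scale ratio $L$ introduced below.

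### 4.1 A Resonant Stationary Sequence

Fix $\eta>0$ and $\varphi_0\in(e^{-\eta},1)$, and put $\nu=1-\varphi_0$. The function $\arctan$ maps the unit disc conformally onto the strip $|\operatorname{Re}\zeta|<\pi/4$. Hence, for a suitable $\sigma\in(-1,1)$,

$$\varphi(z)=\exp\Big(-\frac\eta2-\frac{2\eta}\pi\arctan\frac{z+\sigma}{1+\sigma z}\Big)$$

satisfies $\varphi(0)=\varphi_0$ and maps the disc *onto* the annulus $e^{-\eta}<|\zeta|<1$. Its Taylor coefficients are real. It extends holomorphically to the point $z_0$ of the unit circle at which the exponent equals $-i\pi$, and $\varphi(z_0)=-1$.

Let

$$h(z)=\frac{1+\varphi_0}{1+\varphi(z)}=1+\sum_{l\ge1}h_lz^l.$$

Define an infinite matrix by $\mathcal T_{ii}=\nu$ and $\mathcal T_{ij}=h_{|i-j|}$ for $i\ne j$. We denote its leading $n\times n$ block by $\mathcal T_n$.

**Lemma 4.1.** *The matrix $\mathcal T$ is the Gram matrix of a sequence $g_1,g_2,\dots$ in a real Hilbert space. There is $\mu_0>0$ such that, with $R_n=(I-g_1g_1^T)\cdots(I-g_ng_n^T)$,*

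$$\|R_n\|\le1,\qquad\|R_n^{-1}\|\le e^\eta,\qquad\|\mathcal T_n\|\ge\mu_0n\qquad\text{for all }n.$$

*Proof.* Let $\mathsf Z$ be the $n\times n$ lower shift and $\Psi=\varphi(\mathsf Z)$. The matrices $\Psi^{\pm1}$ are compressions of the operators of multiplication by $\varphi^{\pm1}$ on the Hardy space. Thus $\|\Psi\|\le1$ and $\|\Psi^{-1}\|\le e^\eta$. Since

$$\Psi=(1+\varphi_0)h(\mathsf Z)^{-1}-I,\qquad \mathcal T_n=h(\mathsf Z)+h(\mathsf Z)^T-(1+\varphi_0)I,$$

we have

$$0\le I-\Psi\Psi^T=(1+\varphi_0)\,h(\mathsf Z)^{-1}\mathcal T_n\,h(\mathsf Z)^{-T}\le(1-e^{-2\eta})I.\tag{12}$$

In particular $\mathcal T_n\ge0$ for all $n$, so the vectors $g_i$ exist. As $|g_i|^2=\nu<1$, each $R_n$ is an invertible contraction.

Put $R_0=I$. For a vector $u$ let $s_i=g_i\cdot R_{i-1}^Tu$. Then $R_i^Tu=R_{i-1}^Tu-s_ig_i$, so

$$h(\mathsf Z)s=(g_i\cdot u)_{i\le n},\qquad |R_n^Tu|^2=|u|^2-(1+\varphi_0)|s|^2.$$

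By (12), $(1+\varphi_0)|s|^2\le(1-e^{-2\eta})|u|^2$. This gives the bound on $R_n^{-1}$.

Finally, the function $(1+\varphi_0)\frac{1-\varphi}{1+\varphi}=\nu+2\sum_lh_lz^l$ has positive real part. By Herglotz's theorem it equals $\int\frac{\zeta+z}{\zeta-z}\,d\mu(\zeta)$ for a positive measure $\mu$ on the circle, and so $\mathcal T_{ij}=\int\zeta^{j-i}d\mu$. Its value at $rz_0$, multiplied by $(1-r)/2$, tends to $\mu_0:=\mu(\{z_0\})$ as $r\uparrow1$. Since the function has a pole at $z_0$, we get $\mu_0>0$. This atom alone contributes to $\mathcal T_n$ a positive semidefinite matrix of norm $\mu_0n$. ∎

The bound on $R_n^{-1}$ will keep the initial covariance small. The growth of $\mathcal T_n$ will make the error large.

### 4.2 Separation of the Time Scales

Let $d=n+1$ and $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_i=L^{-i}$. Let $B(0)=FF^T$, where $F\in\mathbb R^{d\times n}$ has rows $f_i^T$ and $F^TF\le\kappa I$. Let $x(0)=\xi$ with $|\xi|=1$. By (4) and the Woodbury formula,

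$$B(t)=e^{-\theta At}FM(t)^{-1}F^Te^{-\theta At},\qquad M(t)=I+\sum_j(1-e^{-2\theta\lambda_jt})f_jf_j^T.$$

The equation for $x$ can thus be written, with $a(0)=0$, as

$$\dot x_j=-\lambda_jx_j-e^{-\theta\lambda_jt}f_j\cdot\dot a,\qquad \dot a=M(t)^{-1}\sum_j\lambda_je^{-\theta\lambda_jt}x_jf_j.\tag{13}$$

Put $\varepsilon=L^{-1/2}$, $t_0=0$, $t_i=L^{i+1/2}$ for $1\le i\le n$, and $t_d=\infty$. We write

$$a_i=a(t_i),\qquad \bar a_i=1+\max_{j<i}|a_j|,\qquad M_i=I+\sum_{j\le i}f_jf_j^T,\qquad q_i=f_i\cdot M_{i-1}^{-1}f_i.$$

For $q\ge0$ we define

$$\Delta_q(s)=1+q(1-e^{-2\theta s}),\qquad \psi_q(s)=e^{-s}\Delta_q(s)^{-1/(2\theta)},\qquad \gamma(q)=\int_0^\infty\frac{e^{-\theta s}\psi_q(s)}{\Delta_q(s)}\,ds.$$

**Lemma 4.2.** *There is $L_0(\beta,\kappa)$ such that, for $L\ge L_0$ and $1\le i\le d$,*

$$a_i=a_{i-1}+\gamma(q_i)\,(\xi_i-f_i\cdot a_{i-1})\,M_{i-1}^{-1}f_i+\mathcal O(\varepsilon\bar a_i),\tag{14}$$

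$$x_i(1/\lambda_i)=\psi_{q_i}(1)\,(\xi_i-f_i\cdot a_{i-1})+\mathcal O(\varepsilon\bar a_i).\tag{15}$$

*Proof.* Let $N(t)=1+\sup_{t'\le t}|a(t')|$ and abbreviate $N=N(t_{i-1})$. By (13),

$$x_j(t)=e^{-\lambda_jt}\xi_j-\int_0^te^{-\lambda_j(t-t')-\theta\lambda_jt'}f_j\cdot\dot a(t')\,dt'.$$

The kernel is monotone in $t'$ with values in $[0,1]$, so integration by parts gives $|x_j(t)|\lesssim N(t)$. For $j=i$ and $t=t_{i-1}$ the kernel is $1+\mathcal O(\varepsilon)$, and therefore

$$x_i(t_{i-1})=\xi_i-f_i\cdot a_{i-1}+\mathcal O(\varepsilon N).\tag{16}$$

For $L\ge4$, comparison with geometric series shows that

$$\sum_{j<i}e^{-\theta\lambda_jt_{i-1}}+\sum_{j>i}\lambda_jt_i\lesssim\varepsilon.$$

On the window $[t_{i-1},t_i]$ it follows that

$$M(t)=M_{i-1}+(1-e^{-2\theta\lambda_it})f_if_i^T+\mathcal O(\varepsilon),\qquad \sum_{j\ne i}\int_{t_{i-1}}^{t_i}\lambda_je^{-\theta\lambda_jt}dt\lesssim\varepsilon.$$

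Since $M\ge I$, Gronwall's inequality gives $N(t_i)\lesssim N$. For $i=d$ this also shows that $a(\infty)$ exists.

We now use the variable $s=\lambda_it$, whose range contains $[\varepsilon,1/\varepsilon]$. By the Sherman–Morrison formula, (13) becomes

$$\frac{da}{ds}=\frac{e^{-\theta s}x_i}{\Delta_{q_i}}M_{i-1}^{-1}f_i+r,\qquad \frac{dx_i}{ds}=-\Big(1+\frac{q_ie^{-2\theta s}}{\Delta_{q_i}}\Big)x_i-e^{-\theta s}f_i\cdot r,$$

with $\int|r|\,ds\lesssim\varepsilon N$. The decreasing function $\psi_{q_i}$ solves the homogeneous equation for $x_i$. By (16) and variation of constants,

$$x_i=\psi_{q_i}(s)(\xi_i-f_i\cdot a_{i-1})+\mathcal O(\varepsilon N)$$

uniformly on the window. Inserting this into the equation for $a$ proves (14) and (15) with $N$ in place of $\bar a_i$.

The same computation shows that $|a|\lesssim\bar a_i+\varepsilon N$ on the window. For small $\varepsilon$, induction on $i$ then gives $N(t_i)\lesssim\bar a_i$ with a uniform constant. ∎

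### 4.3 The Lower Bounds

**Theorem 4.3.** *Let $\kappa>0$. Assume either $\beta=0$, or $\beta<0$ and $\kappa>\beta^2-2\beta$. There are $c>0$ and $\rho>1$, depending only on $\beta$ and $\kappa$, with the following property. Set*

$$\Lambda_J=\sqrt J\quad\text{if }\beta=0,\qquad \Lambda_J=\rho^J\quad\text{if }\beta<0.$$

*For every $J\ge2$, let $d=K=J$ and $G=\Gamma=I$. Then there are a matrix $S=\operatorname{diag}(L^{-1},\dots,L^{-J})$ and an ensemble of $J$ members, with $C(0)\le\kappa S$ and $\|m(0)-y\|_S=1$, such that at $T=L^J$*

$$\|m(T)-y\|_S\ge c\Lambda_J,\qquad \Phi(m(T))\ge\frac{c^2\Lambda_J^2}{2T}.$$

*In particular $\mathcal A_J\ge c\Lambda_J$. One can take $L=\mathcal O(J^2)$ if $\beta=0$, and $L$ independent of $J$ if $\beta<0$.*

*Proof.* Here $A=S$ and $n=J-1$. Every positive semidefinite matrix of rank at most $n$ is the covariance of $J$ points with prescribed mean. We may therefore choose $F$ and $\xi$ freely.

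*Step 1: the ensemble.* Choose $\eta>0$ with $\theta^2<e^{2\eta}<1+\kappa$, which is possible in both cases. The number $\varphi_0\in(e^{-\eta},1)$ will be fixed below. Regard the vectors $g_1,\dots,g_n$ of Lemma 4.1 as elements of $\mathbb R^n$, and put

$$q=\varphi_0^{-2}-1,\qquad f_i=\sqrt{q/\nu}\;R_{i-1}^{-T}g_i\quad(1\le i\le n).$$

Since $(I-g_ig_i^T)^{-2}=I+(q/\nu)g_ig_i^T$, induction gives $M_i^{-1}=R_iR_i^T$ and $q_i=q$ for $i\le n$. In particular $M_n\le e^{2\eta}I$. Hence $F^TF\le\kappa I$ for every last row with

$$|f_d|\le\vartheta:=(1+\kappa-e^{2\eta})^{1/2}.$$

Let $\hat a_i=R_i^{-1}a_i$, so that $|a_i|\le|\hat a_i|\le e^\eta|a_i|$. Using $(I-g_ig_i^T)^{-1}=I+g_ig_i^T/\varphi_0$, we rewrite (14) for $i\le n$ as

$$\hat a_i=\hat a_{i-1}+s_ig_i+r_i,\qquad s_i=\tau\,g_i\cdot\hat a_{i-1}+\chi\xi_i,\qquad |r_i|\lesssim\varepsilon\bar a_i,\tag{17}$$

where

$$\tau=\frac{1-\gamma(q)q/\nu}{\varphi_0},\qquad \chi=\frac{\gamma(q)\sqrt{q/\nu}}{\varphi_0}>0.$$

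In the next two steps we choose $\xi$, with $\xi_d=0$, such that for large $L$

$$|a_n|\gtrsim\Lambda_J\quad\text{and}\quad\bar a_d\lesssim|a_n|,\qquad\text{uniformly in }|f_d|\le\vartheta.\tag{18}$$

*Step 2: the case $\beta=0$.* Take $\varphi_0=e^{-\eta/2}$. For $\theta=1$, direct integration gives $q\gamma(q)=1-(1+q)^{-1/2}=\nu$. Thus $\tau=0$, and

$$\hat a_i=\chi\sum_{j\le i}\xi_jg_j+\mathcal O(n\varepsilon\bar a_d).$$

Let $(\xi_1,\dots,\xi_n)$ be a unit eigenvector for the largest eigenvalue of $\mathcal T_n$. The sum then has norm at most $\|\mathcal T_n\|^{1/2}$, with equality for $i=n$. Moreover $\|\mathcal T_n\|\ge\mu_0n$. If $L$ is a large multiple of $n^2$, then $n\varepsilon$ is small and the error term can be absorbed. This gives (18).

*Step 3: the case $\beta<0$.* As $\varphi_0\uparrow1$ we have $q/\nu\to2$ and $\gamma(q)\to1/(1+\theta)$. Hence

$$\tau\to\frac{\theta-1}{\theta+1}>0,\qquad \zeta_*:=\frac{(1+\varphi_0)\tau}{1+\tau}-1\to-\frac1\theta.$$

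Since $e^{-\eta}<1/\theta<1$, we can fix $\varphi_0$ such that $\tau>0$ and $\zeta_*$ lies in the annulus. Then $\varphi(z_*)=\zeta_*$ for some $|z_*|<1$. This says that $z_*$ is a zero of

$$\Theta(z)=1-\tau\,(h(z)-1).$$

Note that $z_*\ne0$, because $\Theta(0)=1$. Choose $1<\rho<1/|z_*|$ such that $\Theta$ has no zero on the circle $|z|=1/\rho$.

Take $\xi=(1,0,\dots,0)$. Extend the sequences $s,r,\hat a$ by zero for $i>n$, and define

$$\|s\|_\rho=\sum_{i\ge1}\rho^{-i}|s_i|,\qquad E=\rho^{-n}|\hat a_n|.$$

Summing geometric series in (17) gives

$$\|r\|_\rho\lesssim\varepsilon(1+\|\hat a\|_\rho),\qquad \|\hat a\|_\rho\lesssim\|s\|_\rho+\|r\|_\rho.\tag{19}$$

Define $\tilde r$ by

$$\Theta(z)\sum_{i\le n}s_iz^i=\chi z+\sum_{i\ge1}\tilde r_iz^i.\tag{20}$$

Recall that $h_{i-j}=g_i\cdot g_j$ for $j<i$. For $i\le n$, (17) gives $\tilde r_i=\tau g_i\cdot\sum_{j<i}r_j$. For $i>n$, the Cauchy–Schwarz inequality in the Hilbert space of Lemma 4.1 gives

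$$|\tilde r_i|=\tau\Big|\sum_{j\le n}h_{i-j}s_j\Big|\le\tau\Big|\sum_{j\le n}s_jg_j\Big|\le\tau\Big(|\hat a_n|+\sum_j|r_j|\Big).$$

Consequently $\|\tilde r\|_\rho\lesssim\|r\|_\rho+E$.

The Laurent series of $1/\Theta$ around the circle $|z|=1/\rho$ converges absolutely on it. Hence (20) yields $\|s\|_\rho\lesssim1+\|\tilde r\|_\rho$. For $\varepsilon$ small, independently of $n$, we combine this with (19) and find

$$\|\hat a\|_\rho\lesssim1+E,\qquad \|\tilde r\|_\rho\lesssim\varepsilon+E.$$

On the other hand, evaluating (20) at $z_*$ gives $\chi|z_*|\le\|\tilde r\|_\rho$. Thus $E\gtrsim1$ for small $\varepsilon$, that is, $|a_n|\gtrsim\rho^n$. Also $\bar a_d\le1+\rho^n\|\hat a\|_\rho\lesssim|a_n|$. This proves (18).

*Step 4: the last row.* By (18), $a_n\ne0$. The map $f_d\mapsto\vartheta a_n/|a_n|$ is therefore continuous on the ball $|f_d|\le\vartheta$, and it has a fixed point by Brouwer's theorem. For this choice, (15) and (18) give

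$$|x_d(T)|\ge e^{-1}(1+\kappa)^{-1/(2\theta)}\,\vartheta\,|a_n|-\mathcal O(\varepsilon|a_n|)\gtrsim\Lambda_J$$

at $T=1/\lambda_d$, provided $\varepsilon$ is small. Both claims follow, since $\Phi(m(T))\ge\frac12\lambda_dx_d(T)^2$. ∎

**Remark 1.** A collapsed ensemble with the same initial mean gives $\Phi(m(T))\le1/(4eT)$. In Theorem 4.3 the ensemble only enlarges the preconditioner. Nevertheless, it makes the misfit at time $T$ larger by a factor of order at least $\Lambda_J^2$.

**Remark 2.** Ill-conditioning is necessary. If $A$ is invertible, the monotonicity of $|x|_A$ bounds the amplification by $\sqrt{\operatorname{cond}A}$. For $\beta<0$ the ratio $L$ is fixed, so the examples attain a fixed positive power of this bound.

### 4.4 Consequences for the Ensemble Dynamics

We return to the method of [1], that is, to (2) with $W=I$. For this method the threshold in Theorem 4.3 depends on the scale of the model, so no negative $\beta$ is safe for all models.

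**Corollary 4.4.** *Let $W=I$, $\beta<0$ and $\kappa>0$. There are $\sigma,c>0$ and $\rho>1$ such that, for every $J\ge2$, some $S$ and some ensemble of $J$ members with $C(0)\le\kappa S$ require $\mathcal A\ge c\rho^J$ in (1). Here $d=J$, $G=\sigma I$ and $\Gamma=I$.*

*Proof.* We have $\beta I=\beta'H$ with $\beta'=\beta/\sigma^2$. For large $\sigma$, $(\beta')^2-2\beta'<\kappa$. Take the solution of (3) constructed in Theorem 4.3 for $\beta'$, and set $S=A/\sigma^2$. ∎

For underdetermined problems the amplification need not be transient.

**Corollary 4.5.** *Let $\beta=0$, $S=I$ and $\kappa>0$. For every $J\ge2$ there are a surjective $G\in\mathbb R^{(J-1)\times J}$ and an ensemble of $J$ members with $C(0)\le\kappa I$ such that the following holds. The solution $u^*$ of $Gu=y$ closest to $m(0)$ satisfies $|m(0)-u^*|=1$, but $m(t)$ converges to a solution at distance at least $c(\kappa)\sqrt J$ from $u^*$.*

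*Proof.* Take $\Gamma=I$ and $G=[\operatorname{diag}(\lambda_1,\dots,\lambda_n)^{1/2},\,0]$, which replaces $\lambda_d$ by zero. Choose $f_1,\dots,f_n$ and $\xi$ as in Steps 1 and 2. Since $\xi_d=0$, the point $u^*=m(0)-\xi$ is the closest solution.

The last row now has no influence on $a$, which is therefore the function of Lemma 4.2 for $f_d=0$. By (14) and (18), $|a(\infty)|\gtrsim\sqrt J$. By (13), $x_d(t)=-f_d\cdot a(t)$, and we choose $f_d=\vartheta a(\infty)/|a(\infty)|$. The other components tend to zero, because $\frac{d}{dt}|x|_A^2\le-2\lambda_n|x|_A^2$. ∎

Proposition 3.4 of [1], in the numbering of the arXiv version, asserts that $|e^j(t)|\le|e^j(0)|$ for each $j$ when $\beta<\lambda_{\min}(H)$. This fails even for $S=I$. The following estimate replaces it.

**Corollary 4.6.** *Let $W=I$, $\beta\le\lambda_{\min}(H)$ and $C(0)\le\kappa S$. Then, for all $j$ and $t\ge0$,*

$$\|e^j(t)\|_S\le\Big(1+\tfrac12\sqrt{(J-1)\,\kappa\log(1+\kappa)}\Big)\|e^j(0)\|_S.$$

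*Conversely, let $\beta\in\mathbb R$, $\kappa>0$ and $J\ge4$. There is an example with $S=I$, $\lambda_{\min}(H)>\max\{\beta,0\}$ and $0<C(0)\le\kappa I$ in which $|e^j(t)|\ge c(\kappa)\sqrt J\,|e^j(0)|>0$ for some $j$ and $t$.*

*Proof.* The pair $(S^{-1/2}e^j,B)$ solves (3) with $\theta=1$ and with $A$ replaced by $S^{1/2}(H-\beta I)S^{1/2}\ge0$. The upper bound is then the one proved in Theorem 3.2.

For the converse, take $A,F,\xi$ from Theorem 4.3 with parameters $0$, $\kappa/2$ and $J-2$. Set $H=\beta I+\sigma A$, with $\sigma>0$ so large that $H$ is positive definite. The factor $\sigma$ only rescales time. Choose $J-2$ deviations with zero sum whose contribution to $C(0)$ is $FF^T$, and add the two deviations $\pm s\xi$.

As $s\to0$, the growth factor of these two deviations at time $T/\sigma$ tends to $|x(T)|\gtrsim\sqrt J$. Fix a small $s>0$. Since $J=d+2$, a further small perturbation makes $C(0)$ positive definite. ∎

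## 5 Discussion and conclusions

Inflation makes the minimizer of an injective linear problem hyperbolic, but we have shown that this does not give stability uniform in the size of the problem. Without relaxation, the worst-case loss has order $\sqrt J$ for every fixed $\kappa>0$. A weak attraction towards the mean, introduced to accelerate the method, makes this loss exponential.

The energy identity also suggests a remedy. The weighted relaxation with $\beta=\frac12$ satisfies (1) with $\mathcal A=\sqrt{1+2\kappa}$ for every linear model and every ensemble size. By Proposition 2.3, its excess misfit is at most $(1+2\kappa)\|m(0)-u^*\|_S^2/t$. When $H$ is positive definite, the exponential convergence is retained.

Our lower bounds are worst-case statements. They use designed ensembles and geometrically separated spectra, and their constants may be very small. We make no claim about randomly drawn ensembles. Two questions remain open. For $\beta<0$ we have located the critical value of $\kappa$ only up to a factor $\min\{2-\beta,15\}$. For the unweighted relaxation with $\beta\ne0$ and general $H$, we have lower bounds for the amplification of the mean but no matching upper bound.
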